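# Unimodal Posterior Sampling for Graph-Structured Arms: The Regret up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In a unimodal Multi-Armed Bandit (MAB), the arms are the nodes of a graph and every suboptimal arm has a better neighbor. The standard Bayesian algorithm for this setting, UTS, runs Thompson Sampling around an empirical leader, and its prior ignores the graph. We analyze the algorithm that puts unimodality in the prior and does nothing else. For Bernoulli rewards, on every connected graph, and for every prior density bounded above and away from zero on the unimodal vectors, we prove that it is asymptotically optimal. We also determine its regret up to an additive constant. An arm $v$ at distance $r$ from the optimum is pulled, in expectation,

$$\frac{\log^{(r)}T-\frac12\log^{(r+1)}T}{KL(\mu_v,\mu^*)}+O(1)$$

times, where $\log^{(r)}$ is the $r$-fold iterated logarithm. The complete graph gives the same precision for classical Thompson Sampling. We obtain equally precise formulas for UTS and for its frequentist counterpart OSUB. They show that UTS eventually beats OSUB on every instance, by an unbounded margin, as Paladino et al. suggested from simulations.

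## 1 Introduction

A MAB learner repeatedly selects an arm and observes a random reward from it. Its regret is the expected reward lost by not always selecting the best arm. In a Unimodal MAB (UMAB), the arms are the nodes of a known graph, and the best arm can be reached from any node along a path of increasing expected rewards (Yu and Mannor 2011; Combes and Proutière 2014). Examples include pricing, where the graph is a line, and advertising on social networks. To first order, only the neighbors of the best arm have to be explored.

The frequentist algorithm OSUB (Combes and Proutière 2014) attains the asymptotic lower bound by confining exploration to the neighborhood of the empirically best arm, called the *leader*. Paladino, Trovò, Restelli and Gatti (2017) asked for a Bayesian solution. Their algorithm UTS keeps the leader mechanism and replaces confidence bounds with Thompson Sampling (TS). It often halves the regret of OSUB in their experiments, but it loses on some line graphs with small gaps. They suggested that it would win there too if the horizon were long enough.

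This leaves two questions. First, what does a fully Bayesian learner do in a UMAB? UTS has independent priors, and the graph enters only through a rule imposed from outside. A learner who believes in unimodality would put it in the prior and sample from the posterior. In other structured problems this need not be optimal (Lattimore and Szepesvári 2017). Second, is UTS really better than OSUB? The known guarantees cannot tell, because their leading terms coincide.

We answer both questions by computing the regret up to a bounded term. Our contributions are the following.

- We prove that exact posterior sampling under a unimodal prior, which we call UPS, is asymptotically optimal on every graph. It has no leader, no forced pulls and no exploration parameter, and its prior may be correlated.
- We find every unbounded term of its regret. UPS pulls all arms infinitely often, and each edge between an arm and the optimum applies one more logarithm to the number of pulls. The law holds in expectation and almost surely, with independent Gaussian fluctuations.
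- We show that the regrets of classical TS and of UTS are explicit multiples of $\log T-\frac12\log\log T$, up to $O(1)$. The regret of OSUB exceeds that of UTS by an explicit positive multiple of $\log\log T$, up to $O(1)$.

## 2 Related work

Trinh et al. (2020) pointed out a gap in the original analysis of UTS and proved its asymptotic optimality for any constant period of forced pulls. Saber, Ménard and Maillard (2020) gave optimal frequentist strategies without forced pulls. These results identify the coefficient of $\log T$.

For TS with structured priors, Gopalan, Mannor and Mansour (2014) proved high-probability logarithmic bounds when the prior has finite support. Gupta, Eryilmaz and Srikant (2019) restricted a product of Beta posteriors to monotone vectors, and UPS is the unimodal version of that idea. The closest result to our first contribution is due to Wang (2026). His algorithm MINTS puts a prior only on the location of the optimum and uses a Gaussian profile likelihood. On a line, he obtains the sharp almost-sure regret constant and shows that non-neighbors receive $o(\log T)$ pulls. We treat the exact posterior, arbitrary graphs and expected regret, and we find the exact growth rate for every arm.

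Without structure, TS (Thompson 1933) is asymptotically optimal (Kaufmann, Korda and Munos 2012; Agrawal and Goyal 2013). Fan and Glynn (2022) and Han (2026) prove limit theorems for its pull counts. Negative terms of order $\log\log T$ appear in upper bounds for some index policies (Honda and Takemura 2015; Garivier et al. 2022) and in the lower bounds of Garivier, Ménard and Stoltz (2019). To our knowledge, the expected regret of TS had not been determined up to a constant, even with two Bernoulli arms.

We borrow three ideas. Lemma 1 is a uniform version of the inverse-probability estimates of Agrawal and Goyal (2013) and Honda and Takemura (2015). The comparison with a random walk in Lemma 3 comes from nonlinear renewal theory (Lai and Siegmund 1979). The study of TS through waiting times between pulls, which underlies Lemma 4, appears in Fan and Glynn (2022).

## 3 Problem Formulation

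Let $G=(A,E)$ be a connected undirected graph with $K\ge2$ nodes. Write $N(v)$ for the set of neighbors of $v$, and $N^+(v)=N(v)\cup\{v\}$.

**Definition 1.** For $v\in A$, let $U_v$ be the set of $\theta\in(0,1)^A$ such that every arm $u\ne v$ has a neighbor $u'$ with $\theta_{u'}>\theta_u$. The vectors in $U=\bigcup_vU_v$ are called *unimodal*.

Equivalently, $\theta\in U_v$ if $v$ is the unique maximizer of $\theta$ and is reached from every arm by a strictly increasing path.

An *instance* is a vector $\mu\in U$. Arm $v$ yields independent Bernoulli rewards with mean $\mu_v$. We denote the optimal arm by $\star$ and its mean by $\mu^*$. Suboptimal arms may have equal means. In round $t=0,\dots,T-1$, a policy $\mathfrak U$ pulls an arm $I_t$, and $n_v(t)$ counts the pulls of $v$ before round $t$. The pseudo-regret is

$$R_T(\mathfrak U)=\sum_{v\neq\star}(\mu^*-\mu_v)\,\mathbb E\,n_v(T).$$

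Let $KL$ be the Kullback–Leibler divergence between Bernoulli laws, and let $r(v)$ be the graph distance from $v$ to $\star$. Put

$$\kappa_v=KL(\mu_v,\mu^*),\qquad c_r=\sum_{v:\,r(v)=r}\frac{\mu^*-\mu_v}{\kappa_v},\qquad \bar r=\max_v r(v).$$

**Theorem 1** (Combes and Proutière 2014). *If $R_T(\mathfrak U)=o(T^a)$ for all $a>0$ on every instance, then $\liminf_{T\to\infty}R_T(\mathfrak U)/\log T\ge c_1$ on every instance.*

We write $\ell_0=T$ and $\ell_{r+1}=\log\ell_r$ for the iterated logarithms. All $O(1)$ terms refer to $T\to\infty$ with the graph, the instance and the policy fixed.

Let $S_{v,n}$ be the sum of the first $n$ rewards of arm $v$, and let $\hat\mu_{v,n}=S_{v,n}/n$, with $\hat\mu_{v,0}=0$. For $v\ne\star$, define

$$Z_{v,n}=S_{v,n}\log\frac{\mu_v}{\mu^*}+(n-S_{v,n})\log\frac{1-\mu_v}{1-\mu^*},\qquad \nu_v(x)=\min\{n\ge0:Z_{v,n}\ge x\}.$$

The random walk $Z_v$ has drift $\kappa_v$, and its steps are bounded in absolute value by a constant $\zeta$. Together with Wald's identity, this gives, for $x\geq0$,

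$$\nu_v(x)\ge x/\zeta,\qquad x/\kappa_v\le\mathbb E\,\nu_v(x)\le(x+\zeta)/\kappa_v.\tag{1}$$

## 4 The UPS algorithm

### 4.1 The UPS pseudo-code

Call a prior density $\rho$ *admissible* if it vanishes outside $U$ and satisfies $0<\rho_-\le\rho\le\rho_+<\infty$ on $U$. Let

$$\pi_{v,n}=\mathrm{Beta}(1+S_{v,n},\,1+n-S_{v,n}),\qquad \Pi_t=\bigotimes_{v}\pi_{v,n_v(t)}.$$

The posterior in round $t$ is proportional to $\rho\,d\Pi_t$. Unimodal Posterior Sampling (UPS) draws a vector from it and pulls the arm with the largest coordinate.

> **Algorithm 1: UPS**
>
> **Input:** graph $G$, admissible prior $\rho$.
>
> For $t=0,1,2,\dots$:
> 1. Draw $\theta_v\sim\pi_{v,n_v(t)}$ independently for all $v\in A$.
> 2. Accept $\theta$ with probability $\rho(\theta)/\rho_+$. If it is rejected, return to step 1.
> 3. Pull $I_t=\arg\max_v\theta_v$.

**Remark 1.** With the uniform prior on $U$, this is classical TS with one change: a sample that is not unimodal is drawn again. By Lemma 1 in Appendix A, the expected number of draws per round is bounded uniformly in $t$. The bound may be exponential in $K$. Our results hold for any exact sampler.

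### 4.2 Analysis of UPS

**Theorem 2.** *Run UPS with any admissible prior on any instance. For every arm $v\ne\star$, with $r=r(v)$,*

$$\mathbb E\,\Big|\,n_v(T)-\nu_v\big(\ell_r-\tfrac12\ell_{r+1}\big)\Big|=O(1).\tag{2}$$

*Consequently $\mathbb E\,n_v(T)=(\ell_r-\frac12\ell_{r+1})/\kappa_v+O(1)$, and*

$$R_T(\mathrm{UPS})=\sum_{r=1}^{\bar r}c_r\big(\ell_r-\tfrac12\ell_{r+1}\big)+O(1).\tag{3}$$

*In particular, UPS attains the lower bound of Theorem 1.*

The expansion begins

$$c_1\log T+\big(c_2-\tfrac12c_1\big)\log\log T+\big(c_3-\tfrac12c_2\big)\log\log\log T+\cdots.$$

The choice of admissible prior affects only the bounded term. The index $r(v)$ is the distance in $G$, even when every increasing path from $v$ to $\star$ is much longer.

*Proof sketch.* (Appendix A gives the full proof.) After a transient, $\theta_\star$ is very close to $\mu^*$. A unimodal sample can then peak at $v$ only if all the arms on some path from $\star$ to $v$ are lifted above $\theta_\star$. Conversely, lifting any one path in increasing order preserves unimodality. The probability $p_v$ of pulling $v$ is therefore comparable to a sum over paths.

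Removing the last arm of a path, or appending one, shows that $p_v$ behaves like $q_v\sum_{u\in N(v)}p_u$. Here $q_v$ is the unconstrained posterior probability that $\theta_v\ge\mu^*$, which after $n$ pulls is about $n^{-1/2}e^{-Z_{v,n}}$. So $v$ behaves like an arm of an unstructured bandit whose clock advances only when a neighbor of $v$ is pulled. After $m$ ticks, $v$ has been pulled about $\nu_v(\log m-\frac12\log\log m)$ times. By induction on $r$, the clock of an arm at distance $r$ shows order $\ell_{r-1}$ ticks at the horizon. ∎

Equation (2) couples each count with a variable that depends only on the rewards of that arm. This also describes a single run.

**Corollary 1.** *Under UPS, $n_v(T)/\ell_{r(v)}\to1/\kappa_v$ almost surely for every $v\neq\star$. The variables*

$$\frac{n_v(T)-\ell_{r(v)}/\kappa_v}{\sqrt{\ell_{r(v)}}},\qquad v\ne\star,$$

*converge jointly in law to independent centered Gaussians with variances $\operatorname{Var}(Z_{v,1})/\kappa_v^3$.*

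*Proof.* As $x\to\infty$, we have $\nu_v(x)/x\to1/\kappa_v$ almost surely, and $(\nu_v(x)-x/\kappa_v)/\sqrt x$ converges in law to the stated Gaussian (Gut 2009, Chapter 3). The processes $\nu_v$ are independent, so (2) gives the second claim.

For the first, let $T_k$ be the least horizon with $\ell_{r(v)}\ge k^2$. The differences in (2) at $T_k$, divided by $k^2$, have summable expectations, so they tend to zero almost surely. Monotonicity of $n_v$ extends the limit to all $T$. ∎

On the complete graph, every vector with a unique maximum is unimodal. Theorem 2 therefore contains the unstructured case.

**Corollary 2.** *Consider a Bernoulli MAB with means in $(0,1)$ and a unique optimal arm. For TS with the uniform prior, or with any prior density bounded above and away from zero on $(0,1)^K$,*

$$R_T(\mathrm{TS})=\sum_{v\ne\star}\frac{\mu^*-\mu_v}{KL(\mu_v,\mu^*)}\Big(\log T-\tfrac12\log\log T\Big)+O(1).$$

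## 5 The UTS and OSUB algorithms

In both algorithms, the leader $l$ of a round is the arm with the largest empirical mean. Ties are broken by a fixed order. Let $L$ be the number of earlier rounds led by $l$. If $L$ is a multiple of a fixed integer $\gamma_l\ge2$, the round is *forced* and $l$ is pulled. Otherwise the round is *free*, and an arm of $N^+(l)$ is chosen as follows.

- **UTS** draws independent samples $\theta_v\sim\pi_{v,n_v(t)}$ for $v\in N^+(l)$ and pulls the arm with the largest one.
- **OSUB** pulls the arm with the largest index. An unpulled arm has index $1$. An arm $v$ with $n\ge1$ pulls has index $\max\{y\in[\hat\mu_{v,n},1]:n\,KL(\hat\mu_{v,n},y)\le f(L+1)\}$. Here $f(x)=\log x+\alpha\log\log x$ for $x\ge3$, with a parameter $\alpha\ge0$. The value $f(2)\geq 0$ is immaterial.

Paladino et al. take $\gamma_l=|N^+(l)|$. Combes and Proutière take the maximum degree plus one. Our result covers every choice.

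**Theorem 3.** *On every instance,*

$$R_T(\mathrm{UTS})=c_1\big(\log T-\tfrac12\log\log T\big)+O(1),\tag{4}$$

$$R_T(\mathrm{OSUB})=c_1\big(\log T+\alpha\log\log T\big)+O(1).\tag{5}$$

*More precisely, $\mathbb E\,n_v(T)=O(1)$ if $r(v)\ge2$. If $r(v)=1$, then $\mathbb E|n_v(T)-\nu_v(x)|=O(1)$, where $x=\ell_1-\frac12\ell_2$ for UTS and $x=\ell_1+\alpha\ell_2$ for OSUB.*

*Proof sketch.* (Appendix B gives the full proof.) The expected number of rounds with a suboptimal leader is finite. In the other rounds, OSUB explores a neighbor $v$ until $n\,KL(\hat\mu_{v,n},\mu^*)$ reaches $f(T)$. UTS explores it until its posterior tail falls to order $1/T$. That tail is smaller than $e^{-nKL(\hat\mu_{v,n},\mu^*)}$ by a factor of order $\sqrt n$, which produces the term $-\frac12\log\log T$. ∎

Subtracting the expansions ranks the three algorithms.

**Corollary 3.** *On every instance,*

$$R_T(\mathrm{OSUB})-R_T(\mathrm{UTS})=\big(\alpha+\tfrac12\big)c_1\log\log T+O(1),$$

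$$R_T(\mathrm{UPS})-R_T(\mathrm{UTS})=\big(c_2+o(1)\big)\log\log T.$$

Thus UTS eventually beats OSUB for every $\alpha\ge0$, including on the line graphs where it lost in simulations. This statement concerns the exploration function of OSUB, not frequentist methods in general.

UTS also eventually beats the fully Bayesian algorithm, under any admissible prior, whenever some arm lies at distance two. Between UPS and OSUB the answer depends on the instance: UPS wins if $c_2<(\alpha+\frac12)c_1$ and loses if $c_2>(\alpha+\frac12)c_1$.

## 6 Comparison with the Published Experiments

We ran no new simulations. We compare (4) and (5), with the bounded terms dropped, to the values reported by Paladino et al. (2017) at $T=10^5$. That paper does not state $\alpha$. We assume $\alpha=3$, the value in the analysis of KL-UCB by Garivier and Cappé (2011).

**Complete graphs.** In these experiments $\mu^*=0.9$ and all other means are $0.1$, so $c_1=(K-1)/\log9$.

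| $K$ | $c_1\log T$ | UTS, formula | UTS, reported | OSUB, formula | OSUB, reported |
|---|---|---|---|---|---|
| 5 | 21 | 19 | 17 | 34 | 34 |
| 20 | 100 | 89 | 83 | 163 | 163 |
| 100 | 519 | 464 | 437 | 849 | 846 |
| 1000 | 5235 | 4679 | 4388 | 8567 | 8493 |

Under this assumption, the $\log\log T$ terms account for most of the observed factor of two.

**Line and Erdős–Rényi graphs.** The formulas give a regret ratio of $0.55$ between UTS and OSUB on every graph. The reported ratios are $0.52$ on the line with 17 arms and $0.47$ on Erdős–Rényi graphs of density $1/2$. On large sparse graphs the reported ratio approaches $1$, so the bounded terms cannot be neglected there at this horizon.

## 7 Conclusions and Future Work

Putting unimodality in the prior is enough to make posterior sampling asymptotically optimal on every graph. The resulting learner never abandons an arm, and explores at a rate fixed by the distance to the optimum. The leader mechanism of UTS removes the unbounded cost of exploring beyond distance one and leaves the other unbounded terms unchanged.

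Our bounded terms depend on the instance, and our estimates of them can be exponential in $K$. We therefore do not locate the horizon at which UTS overtakes OSUB. Other open directions are the exact constant terms, rewards with unbounded support, and priors that allow several modes.

## References

Agrawal, S., and Goyal, N. 2013. Further optimal regret bounds for Thompson sampling. *AISTATS*.

Combes, R., and Proutière, A. 2014. Unimodal bandits: Regret lower bounds and optimal algorithms. *ICML*. arXiv:1405.5096.

Fan, L., and Glynn, P. W. 2022. The typical behavior of bandit algorithms. arXiv preprint.

Garivier, A., and Cappé, O. 2011. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*.

Garivier, A.; Hadiji, H.; Ménard, P.; and Stoltz, G. 2022. KL-UCB-switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *JMLR* 23.

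Garivier, A.; Ménard, P.; and Stoltz, G. 2019. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research* 44.

Gopalan, A.; Mannor, S.; and Mansour, Y. 2014. Thompson sampling for complex online problems. *ICML*. arXiv:1311.0466.

Gupta, H.; Eryilmaz, A.; and Srikant, R. 2019. Link rate selection using constrained Thompson sampling. *INFOCOM*.

Gut, A. 2009. *Stopped Random Walks*, 2nd edition. Springer.

Han, Q. 2026. Thompson sampling: Precise arm-pull dynamics and adaptive inference. arXiv:2601.21131.

Honda, J., and Takemura, A. 2015. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR* 16.

Kaufmann, E.; Korda, N.; and Munos, R. 2012. Thompson sampling: An asymptotically optimal finite-time analysis. *ALT*.

Lai, T. L., and Siegmund, D. 1979. A nonlinear renewal theory with applications to sequential analysis II. *Annals of Statistics* 7.

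Lattimore, T., and Szepesvári, C. 2017. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.

Paladino, S.; Trovò, F.; Restelli, M.; and Gatti, N. 2017. Unimodal Thompson sampling for graph-structured arms. *AAAI*. arXiv:1611.05724.

Saber, H.; Ménard, P.; and Maillard, O.-A. 2020. Forced-exploration free strategies for unimodal bandits. arXiv:2006.16569.

Thompson, W. R. 1933. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika* 25.

Trinh, C.; Kaufmann, E.; Vernade, C.; and Combes, R. 2020. Solving Bernoulli rank-one bandits with unimodal Thompson sampling. *ALT*. arXiv:1912.03074.

Wang, K. 2026. MINTS: Minimalist Thompson sampling. arXiv:2606.01655.

Yu, J. Y., and Mannor, S. 2011. Unimodal bandits. *ICML*.

## Appendix A: Proof of Theorem 2

### A.1 Conventions

The letter $C$ denotes a positive constant that may change from line to line. It may depend on $G$, $\mu$ and the parameters of the policy, but never on time. We write $a\asymp a'$ if $1/C\le a/a'\le C$. We use the bounds

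$$2(p-q)^2\le KL(p,q)\le\frac{(p-q)^2}{q(1-q)}.$$

Draw in advance an infinite *table* of rewards for each arm, and let $\bar{\mathbb P}$ and $\bar{\mathbb E}$ denote conditioning on all the tables. Let $p_v(t)$ be the probability that $I_t=v$ given the history before round $t$. For $B\subseteq A$, put $p_B=\sum_{u\in B}p_u$. The randomization of the policy is independent of the tables. Hence, if $\phi_t\ge0$ is determined by the tables and the history before round $t$,

$$\bar{\mathbb E}\big[\phi_t\mathbf 1\{I_t=v\}\big]=\bar{\mathbb E}\big[\phi_t\,p_v(t)\big].\tag{6}$$

Fix $\varepsilon>0$ small enough that:

- any two distinct numbers among $0$, $1$ and the $\mu_v$ differ by at least $4\varepsilon$;
- $KL(\mu_v,y)\le\kappa_v/2$ whenever $v\ne\star$ and $|y-\mu_v|\le\varepsilon$.

Let $J_v=[\mu_v-\varepsilon,\mu_v+\varepsilon]$. The first condition gives $\prod_vJ_v\subset U_\star$.

With $s=S_{v,n}$, the density of $\pi_{v,n}$ is $h_{v,n}(y)=(n+1)\binom ns y^s(1-y)^{n-s}$. In particular,

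$$h_{v,n}(y)\ge\varepsilon^n\qquad\text{for }y\in[\varepsilon,1-\varepsilon].\tag{7}$$

We have $\pi_{v,n}([y,1])=\mathbb P(\mathrm{Bin}(n+1,y)\le s)\le\mathbb P(\mathrm{Bin}(n,y)\le s)$. Chernoff's bound and symmetry give

$$\pi_{v,n}([y,1])\le e^{-nKL(\hat\mu_{v,n},y)}\ \text{ if }y\ge\hat\mu_{v,n},\qquad\pi_{v,n}([0,y])\le e^{-nKL(\hat\mu_{v,n},y)}\ \text{ if }y\le\hat\mu_{v,n}.\tag{8}$$

Two random variables measure how atypical the tables are. Let $\sigma$ be the least positive integer such that

$$|\hat\mu_{v,n}-\mu_v|\le\min\{\varepsilon,n^{-1/3}\}\qquad\text{for all }v\in A\text{ and }n\ge\sigma,$$

and let

$$W=\prod_{v\in A}\ \inf_{n\ge0}\pi_{v,n}(J_v).$$

In every round, $\Pi_t(U)\ge\Pi_t(U_\star)\ge W$. With $b=\rho_+/\rho_-$, the UPS probabilities therefore satisfy

$$\frac1b\,\Pi_t(U_v)\le p_v(t)\le\frac bW\,\Pi_t(U_v),\qquad p_\star(t)\ge\frac Wb.\tag{9}$$

### A.2 Estimates for a single arm

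In the proofs of this subsection we drop the index $v$.

**Lemma 1.** *All moments of $\sigma$ are finite, and $\mathbb E\,W^{-p}<\infty$ for some $p>1$. Consequently $\mathbb E[(\sigma+\log(1/W))/W]<\infty$.*

*Proof.* The claim about $\sigma$ follows from Hoeffding's inequality and a union bound over arms and sample sizes. The factors of $W$ are independent. It thus suffices to show that $\mathbb E\sup_n\omega_n^{-p}<\infty$ for $p$ close to $1$, where $\omega_n=\pi_n(J)$ for one arm.

We have $\omega_0=2\varepsilon$. If $|\hat\mu_n-\mu|\le\varepsilon/2$, then (7) and (8) give

$$\omega_n\ge\max\{2\varepsilon^{n+1},\,1-2e^{-n\varepsilon^2/2}\}\ge1/C.$$

Suppose instead that $n\geq1$ and $\hat\mu_n<\mu-\varepsilon/2$. Put $\mu'=\mu-\varepsilon/4$, and let $\mathrm{Bin}_{n,y}$ be the binomial mass function. The density $h_n$ decreases on $[\mu-\varepsilon/2,\mu']$, so $\omega_n\ge\frac\varepsilon4\mathrm{Bin}_{n,\mu'}(S_n)$. For $s\le n\mu'$, monotonicity of the likelihood ratio gives

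$$\mathrm{Bin}_{n,\mu}(s)\le e^{-nKL(\mu',\mu)}\,\mathrm{Bin}_{n,\mu'}(s).$$

Also $\mathrm{Bin}_{n,\mu'}(s)\ge\varepsilon^n$. Summing over $s$,

$$\mathbb E\big[\omega_n^{-p}\,\mathbf 1\{\hat\mu_n<\mu-\varepsilon/2\}\big]\le(4/\varepsilon)^p\,(n+1)\,e^{-n\varepsilon^2/8}\,\varepsilon^{-(p-1)n}.$$

This is summable in $n$ when $p-1$ is small. The case $\hat\mu_n>\mu+\varepsilon/2$ is symmetric. The last claim follows from Hölder's inequality. ∎

For $v\ne\star$, define

$$g_v(n)=n\,KL(\hat\mu_{v,n},\mu^*),\qquad q_v(n)=\frac{e^{-g_v(n)}}{\sqrt{n+1}}\le1.$$

**Lemma 2.** *Let $v\ne\star$ and $n\ge0$.*

*(a) If $|y-\mu^*|\le\min\{\varepsilon,3/(n+1)\}$, then $e^{-C\sigma}q_v(n)\le\pi_{v,n}([y,1])\le e^{C\sigma}q_v(n)$.*

*(b) If $\mu^*-\varepsilon\le z\le z'<1$, then $h_{v,n}(z')\le e^{C\sigma}e^{-\varepsilon(n+1)(z'-z)}\,h_{v,n}(z)$.*

*Proof.* Suppose first that $n<\sigma$. Both $q(n)$ and, by (7), $\pi_n([y,1])$ lie in $[e^{-C\sigma},1]$, which gives (a). Part (b) follows from $h_n(z')/h_n(z)\le(z'/z)^{S_n}\le\varepsilon^{-n}$.

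Now let $n\ge\sigma$, so that $3\varepsilon\le\hat\mu_n\le\mu^*-3\varepsilon$. The derivative

$$(\log h_n)'(z)=-\frac{n(z-\hat\mu_n)}{z(1-z)}$$

is at most $-8\varepsilon n$ on $[\mu^*-\varepsilon,1)$, which proves (b). It is at least $-Cn$ on $[\mu^*-\varepsilon,\mu^*+2\varepsilon]$. The two bounds give

$$\pi_n([y,1])\asymp h_n(y)/n\asymp h_n(\mu^*)/n.$$

Stirling's formula gives $h_n(\mu^*)\asymp\sqrt n\,e^{-g(n)}$, which proves (a). ∎

**Lemma 3.** *Let $v\ne\star$, $x\ge1$ and $\nu=\nu_v(x)$. Then $\mathbb E\,\nu^2\le Cx^2$. Moreover, there is a function $D_x\ge0$ of the tables, with $\mathbb E\,D_x\le C$ uniformly in $x$, such that*

$$g_v(n)\ge x+\frac{\kappa_v}4(n-\nu)-D_x\qquad\text{for all }n\ge\nu,\tag{10}$$

$$g_v(n)\le x-\frac{\kappa_v}4(\nu-n)+D_x\qquad\text{for all }n\le\nu.\tag{11}$$

*Proof.* For $n\ge2x/\kappa$, Hoeffding's inequality gives $\mathbb P(\nu>n)\le\mathbb P(Z_n<x)\le e^{-n/C}$. This proves the moment bound.

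Let $M_n=S_n-n\mu$. For $y\in J$, define

$$Z_n(y)=S_n\log\frac y{\mu^*}+(n-S_n)\log\frac{1-y}{1-\mu^*}=n\big(\kappa-KL(\mu,y)\big)+M_n\log\frac{y(1-\mu^*)}{\mu^*(1-y)}.$$

The coefficient of $n$ is at least $\kappa/2$. The coefficient of $M_n$ is bounded in absolute value by a constant $\beta>0$. Also $Z_n(\mu)=Z_n$, and

$$g(n)=Z_n(y)+n\,KL(\hat\mu_n,y).\tag{12}$$

We first show that

$$V=\sup_{n\ge0}\Big(\beta|M_n-M_\nu|-\frac\kappa4|n-\nu|\Big)$$

has bounded expectation. Put $a=\kappa/(4\beta)$. For $j\ge1$, let

$$F_j^+=\{|M_{\nu+j}-M_\nu|>aj\},\qquad F_j^-=\{j\le\nu,\ |M_\nu-M_{\nu-j}|>aj\}.$$

Then $V\le\beta\sum_jj\,(\mathbf 1_{F_j^+}+\mathbf 1_{F_j^-})$. The strong Markov property and Hoeffding's inequality give $\mathbb P(F_j^+)\le2e^{-2a^2j}$.

On $F_j^-$, the index $n=\nu-j$ satisfies both $\nu(x-\zeta j)\le n<\nu(x)$ and $|M_{n+j}-M_n|>aj$. For fixed $n$ these two conditions are independent, because the first depends only on the first $n$ rewards. Summing over $n$ and using (1), whose lower bound on the mean is trivial at negative levels, we get

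$$\mathbb P(F_j^-)\le2e^{-2a^2j}\,\mathbb E\big[\nu(x)-\nu(x-\zeta j)\big]\le2e^{-2a^2j}\,\frac{\zeta(j+1)}\kappa.$$

Hence $\mathbb E\,V\le C$.

For $n\ge\nu$, we have

$$g(n)\ge Z_n\ge x+\kappa(n-\nu)-\beta|M_n-M_\nu|\ge x+\frac{3\kappa}4(n-\nu)-V.$$

For $n\le\nu$, take $y=\hat\mu_n$ if $n\ge\sigma$, and $y=\mu$ otherwise. Then $y\in J$, and (12) gives

$$g(n)\le Z_n(y)+C\sigma\le Z_\nu(y)-\frac\kappa4(\nu-n)+V+C\sigma.$$

By (12) and (1),

$$Z_\nu(y)\le g(\nu)=Z_\nu+\nu\,KL(\hat\mu_\nu,\mu)\le x+\zeta+CM_\nu^2/x.$$

Wald's second identity gives $\mathbb E\,M_\nu^2\le\mathbb E\,\nu\le Cx$. So we may take $D_x=V+C\sigma+\zeta+CM_\nu^2/x$. ∎

### A.3 From pull probabilities to pull counts

The next lemma holds for any policy. The pulls of a set $B$ act as a clock for $v$, and $m$ is the order of the number of ticks.

**Lemma 4.** *Fix $v\ne\star$, $B\subseteq A$, a horizon $T$ and numbers $m\ge16$ and $C_0\ge1$. Put $x=\log m-\frac12\log\log m$ and $\nu=\nu_v(x)$. Let $H\ge1$ be a function of the tables with $\mathbb E\log H\le C_0$. Let each round be marked or unmarked, according to the tables and the history before it.*

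*(a) Suppose that:*

- *$p_v(t)\le H\,q_v(n_v(t))\,p_B(t)$ in all marked rounds;*
- *$\sum_{u\in B}\mathbb E\,n_u(T)\le C_0m$;*
- *the expected number of pulls of $v$ in unmarked rounds is at most $C_0$.*

*Then $\mathbb E\,(n_v(T)-\nu)_+\le C$.*

*(b) Suppose that:*

- *$p_v(t)\ge H^{-1}q_v(n_v(t))\,p_B(t)$ in all marked rounds with $n_v(t)\le\sqrt m$;*
- *the number $\Gamma$ of marked rounds $t<T$ with $I_t\in B$ satisfies $\mathbb P(\Gamma<m/C_0)\le C_0m^{-1/4}$.*

*Then $\mathbb E\,(\nu-n_v(T))_+\le C$.*

*In both parts, $C$ may depend on $C_0$, but not on $T$ or $m$.*

*Proof.* (a) Let $\Sigma$ be the sum of $1/q_v(n_v(t))$ over the marked rounds $t<T$ with $I_t=v$. By (6),

$$\bar{\mathbb E}\,\Sigma\le H\sum_{u\in B}\bar{\mathbb E}\,n_u(T),\qquad\text{so}\qquad\mathbb E\big[\Sigma/(Hm)\big]\le C_0.$$

Suppose that $v$ is pulled in a marked round $t<T$ with $n=n_v(t)\ge\nu$. Then

$$g_v(n)+\tfrac12\log(n+1)\le\log\Sigma\le\log m+\log H+\Sigma/(Hm).$$

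Since $n\ge x/\zeta$, we have $\log(n+1)\ge\log\log m-C$. Inequality (10) now gives

$$\frac{\kappa_v}4(n-\nu)\le D_x+\log H+\Sigma/(Hm)+C.$$

The right side does not depend on $t$ and has bounded expectation. Different pulls of $v$ have different values of $n$, so the expected number of these pulls is bounded. Adding the pulls in unmarked rounds proves (a).

(b) Let $\mathcal G=\{\Gamma\ge m/C_0,\ \nu\le\sqrt m\}$. By (1) and Markov's inequality, $\mathbb P(\mathcal G^c)\le Cm^{-1/4}$. The Cauchy–Schwarz inequality and Lemma 3 give

$$\mathbb E[\nu\mathbf 1_{\mathcal G^c}]\le Cx\,m^{-1/8}\le C.$$

Condition on tables with $\nu\le\sqrt m$. For $1\le j\le\nu$, let $\Gamma_j$ count those rounds counted by $\Gamma$ in which $n_v(t)\le\nu-j$. Using (6) twice and then (11),

$$\bar{\mathbb E}\,\Gamma_j\le H\,\bar{\mathbb E}\sum_{t<T}\frac{\mathbf 1\{I_t=v,\ n_v(t)\le\nu-j\}}{q_v(n_v(t))}\le H\sum_{n=0}^{\nu-j}\frac1{q_v(n)}\le CH\sqrt{\nu+1}\;e^{x+D_x-\kappa_vj/4}.$$

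On $\mathcal G\cap\{n_v(T)\le\nu-j\}$ we have $\Gamma_j=\Gamma\ge m/C_0$. Since $e^x=m/\sqrt{\log m}$, Markov's inequality gives

$$\bar{\mathbb P}\big(\mathcal G,\ n_v(T)\le\nu-j\big)\le\min\{1,e^{D'-\kappa_vj/4}\},\qquad D'=C+\log H+D_x+\frac{\nu+1}{\log m}.$$

The sum over $j$ is at most $4D'/\kappa_v+C$, and $\mathbb E\,D'\le C$. This proves (b). ∎

### A.4 The transient

Fix a constant $t_0\ge2$ such that every $t\ge t_0$ satisfies

$$Kt^{1/4}\le t/2,\qquad(t/2)^{-1/3}\le t^{-1/4}/2,\qquad t^{-1/4}\le\varepsilon/2,\qquad2e^{-\sqrt t/4}\le1/2.$$

Call round $t$ *regular* if $t\ge t_0\sigma$ and $n_v(t)\le t^{1/4}$ for all $v\ne\star$. In a regular round $n_\star(t)\ge t/2\ge\sigma$, so the empirical mean of $\star$ is within $t^{-1/4}/2$ of $\mu^*$. By (8),

$$\Pi_t\big(|\theta_\star-\mu^*|>t^{-1/4}\big)\le2e^{-\sqrt t/4}.\tag{13}$$

**Lemma 5.** *Consider a policy and a constant $b\ge1$. Let some rounds be declared exceptional, according to the history before them, and suppose that their number has finite expectation. Suppose that in all other rounds*

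$$p_\star(t)\ge W/b,\qquad p_v(t)\le(b/W)\,\Pi_t(\theta_v>\theta_\star)\quad\text{for all }v\ne\star.$$

*Then there is a random integer $\tau$ with $\mathbb E\,\tau^{1/4}<\infty$ such that all rounds $t\ge\tau$ are regular. In particular, each suboptimal arm is pulled at most $\tau^{1/4}$ times in irregular rounds.*

*Proof.* Put

$$n_0=\sigma+\frac{\log(b/W)}{2\varepsilon^2},\qquad\psi(n)=\min\{1,e^{-2\varepsilon^2(n-n_0)}\}.$$

If $\theta_v>\theta_\star$, then $\theta_\star\le\mu^*-2\varepsilon$ or $\theta_v\ge\mu^*-2\varepsilon$. By (8), each of these events has probability at most $e^{-2\varepsilon^2n}$ when the arm concerned has $n\ge\sigma$ pulls. Hence, in non-exceptional rounds,

$$p_v(t)\le\psi(n_\star(t))+\psi(n_v(t)).$$

By (6) and the lower bound on $p_\star$, the sum of $\psi(n_\star(t))$ over these rounds has conditional expectation at most

$$\frac bW\,\bar{\mathbb E}\sum_t\psi(n_\star(t))\mathbf 1\{I_t=\star\}\le\frac bW\sum_n\psi(n)\le\frac{Cn_0}W.$$

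Let $X_v$ count the pulls of $v$ in rounds with $n_v(t)\ge n_0+t^{1/4}/2$. In those rounds $\psi(n_v(t))\le e^{-\varepsilon^2t^{1/4}}$, which is summable. Including the exceptional rounds, we obtain $\mathbb E\,X_v\le C+C\,\mathbb E[n_0/W]$. This is finite by Lemma 1.

For every $t$ we have $n_v(t)\le n_0+t^{1/4}/2+1+X_v$. So we may take for $\tau$ the least integer with $\tau\ge t_0\sigma$ and $\tau^{1/4}\ge2(n_0+1+\max_vX_v)$. The last claim holds because $n_v(\tau)\le\tau^{1/4}$. ∎

By (9), UPS satisfies the hypothesis of Lemma 5 with no exceptional rounds.

### A.5 Pull probabilities along an edge

**Lemma 6.** *There is a constant $C$ such that, with $H=e^{C\sigma}W^{-2}$, the following inequalities hold for UPS in every regular round and for every $v\ne\star$:*

$$p_v(t)\le H\,q_v(n_v(t))\sum_{u\in N(v)}p_u(t),\tag{14}$$

$$p_v(t)\ge H^{-1}q_v(n_v(t))\,p_u(t)\qquad\text{for every }u\in N(v)\text{ with }n_u(t)\ge n_v(t).\tag{15}$$

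*Proof.* We omit $t$ from the counts and probabilities. Put $\delta=t^{-1/4}$, so that $\delta\le\min\{\varepsilon/2,\,2/(n_v+1)\}$. For a simple path $P=(u_0,\dots,u_k)$ with $u_0=\star$ and $k\ge0$, let

$$F_P=\{|\theta_\star-\mu^*|\le\delta,\ \theta_{u_0}<\dots<\theta_{u_k}\},\qquad w(P)=\Pi_t(F_P).$$

For any arm $u$, let $w_u$ be the sum of $w(P)$ over the simple paths from $\star$ to $u$.

*Step 1: a sum over paths.* We show that every arm $u$, including $\star$, satisfies

$$\frac WC\,w_u\le p_u\le\frac CW\,w_u.\tag{16}$$

Let $P$ end at $u$. Suppose that $F_P$ holds and that $\theta_i\in J_i$ for all $i\notin P$. Each arm of $P$ other than $u$ has a larger successor on $P$. An arm $i\notin P$ is suboptimal, so it has a neighbor $i'$ with $\mu_{i'}\ge\mu_i+4\varepsilon$. We have $\theta_{i'}\ge\mu_{i'}-\varepsilon$ whether or not $i'\in P$, because the coordinates on $P$ are at least $\mu^*-\delta$. Hence $\theta_{i'}>\theta_i$.

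This shows that $\theta\in U_u$. By independence, $\Pi_t(U_u)\ge W\,w(P)$. The number of simple paths is a constant, so (9) gives the lower bound in (16).

Conversely, every $\theta\in U_u$ increases along some path from $\star$ to $u$. By (13),

$$\Pi_t(U_u)\le w_u+2e^{-\sqrt t/4}.$$

To absorb the error, take any simple path $P$ from $\star$ to $u$. Require $|\theta_\star-\mu^*|\le\delta$, and place $\theta_{u_1},\dots,\theta_{u_k}$ in consecutive subintervals of $[\mu^*+\varepsilon,\mu^*+2\varepsilon]$ of length $\varepsilon/K$. By (7), (13) and regularity, $w(P)\ge e^{-Ct^{1/4}}$. Thus $2e^{-\sqrt t/4}\le Cw_u$, and (9) gives the upper bound in (16).

*Step 2: removing the last arm.* Every simple path from $\star$ to $v$ has the form $(P,v)$, where $P$ ends at a neighbor of $v$. By independence and Lemma 2(a),

$$w(P,v)\le w(P)\,\pi_{v,n_v}([\mu^*-\delta,1])\le e^{C\sigma}q_v(n_v)\,w(P).$$

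Summing over $P$ and using (16) proves (14).

*Step 3: a lifted path stays close to $\theta_\star$.* Let $P$ end at $u$, and put $a=\varepsilon/(2(n_u+1))$. We show that

$$\Pi_t\big(F_P\cap\{\theta_u\le\theta_\star+a\}\big)\ge e^{-C\sigma}w(P).\tag{17}$$

This is trivial if $u=\star$. Otherwise, fix $\theta_\star=z$ with $|z-\mu^*|\le\delta$. For $j\ge0$, let

$$\mathcal D_j=\{y:\ z<y_1<\dots<y_k<1,\ \ ja<y_k-z\le(j+1)a\},$$

and let $\lambda_j$ be the probability that $(\theta_{u_1},\dots,\theta_{u_k})\in\mathcal D_j$.

For $j\ge1$, the map $y_i\mapsto z+(y_i-z)/(j+1)$ sends $\mathcal D_j$ injectively into $\mathcal D_0$ and has Jacobian $(j+1)^{-k}$. It lowers every coordinate, and it lowers $y_k$ by at least $(j-1)a$. Applying Lemma 2(b) to each coordinate gives

$$\lambda_j\le e^{C\sigma}(j+1)^k\,e^{-\varepsilon^2(j-1)/2}\,\lambda_0.$$

Hence $\sum_j\lambda_j\le e^{C\sigma}\lambda_0$. Integrating over $z$ proves (17).

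*Step 4: appending an arm.* Let $u\in N(v)$ with $n_u\ge n_v$, and let $P$ end at $u$. If $v\in P$, the initial segment of $P$ ending at $v$ has weight at least $w(P)$. Hence $w_v\ge w(P)\ge q_v(n_v)\,w(P)$.

If $v\notin P$, then $(P,v)$ is a simple path. Since $n_u\ge n_v$, we have $\delta+a\le\min\{\varepsilon,3/(n_v+1)\}$. By (17) and Lemma 2(a),

$$w_v\ge w(P,v)\ge e^{-C\sigma}w(P)\,\pi_{v,n_v}([\mu^*+\delta+a,1])\ge e^{-C\sigma}q_v(n_v)\,w(P).$$

Taking the path $P$ of largest weight and using (16) proves (15). ∎

### A.6 Induction on the distance

Take $T$ large enough that $\ell_{\bar r}\ge16$, and put $x_r=\ell_r-\frac12\ell_{r+1}$. This is the level $x$ of Lemma 4 for $m=\ell_{r-1}$. Let $\tau$ and $H$ be given by Lemmas 5 and 6. By Lemma 1, $\log H$ and $\log(bH/W)$ are integrable.

*Upper bound.* We prove by induction on $r=1,\dots,\bar r$ that

$$\mathbb E\big(n_v(T)-\nu_v(x_r)\big)_+\le C\qquad\text{for every }v\text{ with }r(v)\ge r.\tag{18}$$

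Each neighbor $u$ of such an arm has $r(u)\ge r-1$, and therefore $\mathbb E\,n_u(T)\le C\ell_{r-1}$. For $r=1$ this is trivial, and for $r\ge2$ it follows from the induction hypothesis and (1).

Apply Lemma 4(a) with $B=N(v)$ and $m=\ell_{r-1}$, marking the regular rounds. Its hypotheses are supplied by (14), the bound just obtained, and Lemma 5. This proves (18).

*Lower bound.* We prove by induction on $r$ that

$$\mathbb E\big(\nu_v(x_r)-n_v(T)\big)_+\le C\qquad\text{for every }v\text{ with }r(v)=r.\tag{19}$$

Let $r=1$. In regular rounds $n_\star(t)\ge n_v(t)$, so (15) and (9) give $p_v(t)\ge(bH/W)^{-1}q_v(n_v(t))$. Take $B=A$ and $m=T$, and mark the regular rounds. Then $\Gamma\ge T-\tau$, and $\mathbb P(\tau>T/2)\le CT^{-1/4}$. Lemma 4(b) proves (19).

Let $r\ge2$. Choose $u\in N(v)$ with $r(u)=r-1$. Take $B=\{u\}$ and $m=\ell_{r-1}$, and mark the regular rounds with $n_u(t)\ge\sqrt m$. The first hypothesis of Lemma 4(b) follows from (15). For the second, note that

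$$\Gamma\ge n_u(T)-\tau^{1/4}-\sqrt m-1\ge\nu_u(x_{r-1})-\sqrt m-1-\Big[\big(\nu_u(x_{r-1})-n_u(T)\big)_++\tau^{1/4}\Big].$$

By (1), $\nu_u(x_{r-1})\ge m/(2\zeta)$. The bracket has bounded expectation, by the induction hypothesis and Lemma 5. Markov's inequality gives $\mathbb P(\Gamma<m/(4\zeta))\le C/m$ for all large $T$. Lemma 4(b) proves (19).

Together, (18) and (19) give (2). The formula for $\mathbb E\,n_v(T)$ follows from (1), and summing over the arms gives (3). ∎

## Appendix B: Proof of Theorem 3

We keep the notation of Appendix A and put $\bar\gamma=\max_l\gamma_l$. An arm that has led $L$ rounds has been pulled at least $L/\bar\gamma$ times. Of any two successive rounds led by the same arm, at least one is free.

**Lemma 7.** *For both UTS and OSUB, the total number $\Lambda$ of rounds with a suboptimal leader has finite expectation.*

*Proof.* Fix $v\ne\star$, and let $B_v=\{u\in N(v):\mu_u>\mu_v\}$, which is nonempty. Call a round led by $v$ *late* if $L\ge\bar\gamma\sigma+3/W$. In a late round the empirical mean of $v$ is at most $\mu_v+\varepsilon$. An arm of $B_v$ with at least $\sigma$ pulls has empirical mean at least $\mu_v+3\varepsilon$, which would prevent $v$ from leading. So in a late round every arm of $B_v$ has fewer than $\sigma$ pulls. In particular, at most $K\sigma$ late rounds pull an arm of $B_v$.

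*UTS.* In a free round led by $v$, all samples fall in their intervals $J_u$ with probability at least $W$, and then an arm of $B_v$ is pulled. By (6), the conditional expectation of the number of late free rounds is at most $K\sigma/W$. Hence the number of rounds led by $v$ has conditional expectation at most $C\sigma/W$.

*OSUB.* If $n\ge1$ and $\hat\mu_{u,n}<\mu_u-\varepsilon$, then (8) gives

$$W\le\pi_{u,n}(J_u)\le e^{-nKL(\hat\mu_{u,n},\,\mu_u-\varepsilon)}.$$

In a late round $f(L+1)\ge\log(1/W)$, so each arm $u\in N^+(v)$ has index at least $\mu_u-\varepsilon$. The arm pulled in a late free round therefore has index at least $\mu_v+3\varepsilon$.

If that arm has $n\ge\sigma$ pulls, it lies outside $B_v$. Its empirical mean is then at most $\mu_v+\varepsilon$, so $8\varepsilon^2n\le f(L+1)$. In all cases it has at most $\sigma+Cf(L+1)$ pulls.

Suppose that $v$ leads at least $L'\ge3$ rounds. Among the first $L'$ of them, at most $K(\sigma+Cf(L')+1)$ are both late and free. Hence $L'\le C(\sigma+1/W+\log L')$, and so $L'\le C(\sigma+1/W)$.

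In both cases, Lemma 1 and a sum over $v$ complete the proof. ∎

An arm with $r(v)\ge2$ is pulled only when the leader is suboptimal, so $\mathbb E\,n_v(T)\le\mathbb E\,\Lambda$. It remains to consider $v\in N(\star)$.

**UTS.** In every round led by $\star$, we have $p_\star(t)\ge W$ and $p_u(t)\le\Pi_t(\theta_u>\theta_\star)$ for all $u\ne\star$. By Lemma 7, Lemma 5 applies with $b=1$ if the other rounds are declared exceptional. Let $\tau$ be the resulting time.

Mark the rounds that are regular, free and led by $\star$. In such a round, UTS chooses its arm exactly as UPS would on the complete graph on $N^+(\star)$ with the uniform prior. The proof of Lemma 6 concerns a single round, and it applies to that graph with the same $\varepsilon$, $\sigma$ and $W$. Hence, in marked rounds,

$$(W/H)\,q_v(n_v(t))\le p_v(t)\le H\,q_v(n_v(t)).$$

Arm $v$ is pulled at most $\Lambda+\tau^{1/4}$ times in unmarked rounds. The number of marked rounds before $T$ is at least $(T-\Lambda-1)/2-\tau$. This is smaller than $T/4$ with probability at most $CT^{-1/4}$. Both parts of Lemma 4 therefore apply with $B=A$ and $m=T$, and they give

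$$\mathbb E\,\big|n_v(T)-\nu_v(\ell_1-\tfrac12\ell_2)\big|\le C.$$

**OSUB.** Put $x=f(T)$ and $\nu=\nu_v(x)$. We use the fact that $y\mapsto KL(p,y)$ is Lipschitz on $[\varepsilon,1-\varepsilon]$, uniformly in $p\in[0,1]$.

Let $L_0=t_1\sigma$ for a large constant $t_1$. In a round led by $\star$ with $L\ge L_0$, the leader has at least $L/\bar\gamma\ge\sigma$ pulls. If $t_1$ is large enough, its index differs from $\mu^*$ by at most

$$(L/\bar\gamma)^{-1/3}+\sqrt{\bar\gamma f(L+1)/(2L)}\le L^{-1/4}\le\varepsilon.\tag{20}$$

For the upper bound, suppose that $v$ is pulled in such a round before $T$, after $n\ge\sigma$ earlier pulls. Its index is then at least $\mu^*-L^{-1/4}$, so

$$n\,KL(\hat\mu_{v,n},\mu^*-L^{-1/4})\le f(L+1).$$

Since $\hat\mu_{v,n}\le\mu^*-3\varepsilon$, this gives $n\le Cf(L+1)$. Therefore

$$g_v(n)\le f(L+1)+CnL^{-1/4}\le x+C.$$

By (10), $n\le\nu+4(D_x+C)/\kappa_v$. All other pulls of $v$ number at most $\Lambda+L_0+\sigma+1$. Hence $\mathbb E(n_v(T)-\nu)_+\le C$. In particular, the expected total number of suboptimal pulls is $O(\log T)$.

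For the lower bound, take $T$ large. Let $\mathcal G$ be the event that $\Lambda\le T/10$, $L_0\le T/2$, $\nu\le T^{1/4}$, and at most $T/10$ of the first $T$ pulls are suboptimal. Markov's inequality gives $\mathbb P(\mathcal G^c)\le CT^{-1/4}\log T$. By Lemma 3 and the Cauchy–Schwarz inequality, $\mathbb E[\nu\mathbf 1_{\mathcal G^c}]\le C$.

On $\mathcal G$, at least $T/5-2$ rounds before $T$ are free, are led by $\star$, and have $L\ge T/2$. In at least one of them $\star$ is pulled. Let $n\le n_v(T)$ be the number of pulls of $v$ before that round. By (20), the index of $v$ is then smaller than $\mu^*+2T^{-1/4}<1$, so

$$n\,KL(\hat\mu_{v,n},\mu^*+2T^{-1/4})\ge f(T/2)\ge x-C.$$

If $n\le\nu$, then $n\le T^{1/4}$, and so $g_v(n)\ge x-C$. Inequality (11) then gives $\nu-n\le4(D_x+C)/\kappa_v$. Hence $\mathbb E(\nu-n_v(T))_+\le C$.

This proves the statements about the counts. Equations (4) and (5) follow from (1) by summing over the arms. ∎
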